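# The Minimum Entropy of Binary Systems with Noisy or Uniform Means and Pairwise Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albanna, Hillar, Sohl-Dickstein and DeWeese bounded the least entropy of $N$ binary units with given means and pairwise correlations. Their upper bound is about $2\log_2N$, and their lower bound is typically constant. We close this gap to leading order for all statistics that can be obtained by passing some distribution through independent bit flips of rate $\varepsilon$, with $\varepsilon>0$ fixed. For such statistics the minimum entropy equals the value of an explicit linear program up to $O(\log\log N+\log(1/\varepsilon))$ bits. This value is at most $\log_2(N+1)$, so the leading constant in the upper bound falls from 2 to the optimal 1. Without a noise assumption the constant 2 cannot be lowered, but the linear program still strengthens the lower bound. For a fixed common mean $\mu$ and pairwise rate $\nu$ with $\mu^2\le\nu<\mu$, we determine the minimum entropy up to $o(1)$ bits. The distributions that give these upper bounds match the constraints exactly.

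## 1. Introduction

A common way to model many interacting binary units is to measure their means and pairwise correlations and then select the distribution of greatest entropy that reproduces them [1]. Such models describe populations of neurons well [2]. To judge how informative this success is, one needs to know how much the measurements alone say about the entropy, and in particular how low they allow it to be.

Albanna, Hillar, Sohl-Dickstein and DeWeese [3] studied this question for $N$ units with means $\mu_i$ and pairwise rates $\nu_{ij}$. They proved that the minimum entropy $\tilde S_2$ satisfies

$$
\log_2\frac{N}{1+(N-1)\bar\alpha}\;\le\;\tilde S_2\;\le\;\log_2\Big(1+\frac{N(N+1)}2\Big),\tag{1}
$$

where $\bar\alpha$ is the average of $(4\nu_{ij}-2\mu_i-2\mu_j+1)^2$ over $i\ne j$. The left side stays bounded whenever $\bar\alpha$ stays away from zero. The right side counts states, following Koller and Megiddo [4], and Karloff and Mansour [5] showed that quadratically many states can be necessary.

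Better lower bounds are known for pairwise independent units. Babai [6] proved a logarithmic bound when the means stay away from 0 and 1. A theorem of Gavinsky and Pudlák [7] gives $\log_2N-o(1)$ in that case, and gives $\log_2(N+1)$ for unbiased units, which Hadamard matrices attain. They asked about the true behavior for other common means. These results neither cover correlated units nor lower the general upper bound.

Here we improve both sides of Equation (1). We define a linear program whose value is always a lower bound at least as strong as the one in (1). If the statistics are compatible with a small amount of independent noise, the same value is also an upper bound, up to a doubly logarithmic term (Theorem 1). For such statistics the worst case is about $\log_2N$ bits, although almost all of them require quadratically many states (Theorem 2). For fixed uniform constraints that can be realized at every system size, we find the leading term and the constant term (Theorem 3).

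Our upper bounds first approximate the constraints with few states and then repair the error by mixing in a second distribution. Repair by mixing was used for limited independence by Alon, Goldreich and Mansour [8], and the approximations come from spectral sparsification [9,10]. The step that joins them is to show that noise makes every small *relative spectral* error repairable. For this we use rounding arguments of Nemirovski, Roos and Terlaky [11] and of Krivine [12].

### 1.1. Problem Setup

Let $N\ge2$ and $n=N+1$. We encode a state $\vec s\in\{0,1\}^N$ as $x=(1,\bar x)\in\mathbb R^n$, where $\bar x_i=2s_i-1$ and the first coordinate has index 0. For weights $p$ on states, put $C_p=\sum_xp(x)xx^T$. Normalization and the constraints $\langle s_i\rangle=\mu_i$, $\langle s_is_j\rangle=\nu_{ij}$ say that $C_p=C$, where $C$ is symmetric with unit diagonal and

$$
C_{0i}=2\mu_i-1,\qquad C_{ij}=4\nu_{ij}-2\mu_i-2\mu_j+1\quad(1\le i<j\le N).
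$$

We call $C$ *feasible* if some distribution has $C_p=C$. Then $\tilde S_2=\tilde S_2(C)$ is the least Shannon entropy $S(p)$, in bits, of such a distribution. Write $\bar C=\langle\bar x\bar x^T\rangle$, let $\Sigma$ be the covariance matrix of $\bar x$, and put $\lambda=\max\{1,\|\Sigma\|\}$. Matrix norms are operator norms, and $\preceq$ is the positive semidefinite order.

For $0<\varepsilon\le1/2$, we call $C$ **$\varepsilon$-noisy** if it can be produced by drawing a state from some distribution and then flipping each unit independently with probability $\varepsilon$. For example, any mixture of independent populations with firing probabilities in $[\varepsilon,1-\varepsilon]$ has $\varepsilon$-noisy statistics. The condition restricts only the constraints: the minimum defining $\tilde S_2$ still runs over all distributions. If $\rho=1-2\varepsilon$ and primes denote quantities before the flips, then

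$$
\bar C=\rho^2\bar C'+(1-\rho^2)I,\qquad \Sigma=\rho^2\Sigma'+(1-\rho^2)I.\tag{2}
$$

In particular, a noisy $C$ is positive definite.

Every state used by a solution lies in the range of $C$. For such a state, define its *leverage* using the pseudoinverse $C^+$:

$$
L(x)=x^TC^{+}x=\max\{(a\cdot x)^2: a^TCa\le1\}.
$$

Our linear program is

$$
\Lambda=\Lambda(C)=\min_{p\ge0,\ C_p=C}\ \sum_xp(x)\log_2L(x).
$$

Taking $a=(1,0,\dots,0)$ gives $L\ge1$. Under any solution, $L$ has mean $\operatorname{rank}C\le n$. Hence $0\le\Lambda\le\log_2n$.

We will often use the standard bound for mixtures,

$$
S\Big(\sum_jw_jp_j\Big)\le S(w)+\sum_jw_jS(p_j).\tag{3}
$$

## 2. Results

In the first two theorems, $O(1)$ denotes an absolute constant.

**Theorem 1.** *For all feasible constraints,*

$$
\log_2\frac{N}{1+(N-1)\bar\alpha}\;\le\;\Lambda\;\le\;\tilde S_2 .
$$

*If the constraints are $\varepsilon$-noisy, then also*

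$$
\tilde S_2\;\le\;\Lambda+5\log_2\log_2n+4\log_2(1/\varepsilon)+O(1).
$$

The next bounds do not require solving the linear program.

**Theorem 2.** *For all $\varepsilon$-noisy constraints,*

$$
\tilde S_2\;\le\;\log_2N+2\log_2\min\{\lambda,\ln 4n\}+4\log_2(1/\varepsilon)+O(1),
$$

$$
\tilde S_2\;\ge\;\Lambda\;\ge\;\max\Big\{4\varepsilon(1-\varepsilon)\log_2N,\ \log_2\frac{4\varepsilon^2N}{\lambda}\Big\}.
$$

For fixed $\varepsilon$, it follows that $\tilde S_2=(1+o(1))\Lambda$ uniformly over all $\varepsilon$-noisy constraints, and that

$$
4\varepsilon(1-\varepsilon)\log_2N\le\tilde S_2\le(1+o(1))\log_2N.\tag{4}
$$

The upper bound in (4) remains valid for $\varepsilon=N^{-o(1)}$. If $\varepsilon$ is fixed and $\lambda$ is bounded, then $\tilde S_2$ is within a bounded number of bits of $\log_2N$.

We can say more for *uniform constraints*, $\mu_i=\mu$ and $\nu_{ij}=\nu$. These are feasible for every $N$ exactly when $\mu^2\le\nu\le\mu$ [3]. If $\nu=\mu$, all units coincide. Exchanging 0 and 1 replaces $(\mu,\nu)$ by $(1-\mu,1-2\mu+\nu)$, so we may assume $\mu\le1/2$.

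**Theorem 3.** *Fix $0<\mu\le1/2$ and $\mu^2\le\nu<\mu$. Put*

$$
\theta=\min\Big\{\frac\nu\mu,\frac12\Big\},\qquad 
c=\frac{\mu-\nu}{\theta(1-\theta)}=\begin{cases}\mu^2/\nu,&\nu\le\mu/2,\\ 4(\mu-\nu),&\nu\ge\mu/2,\end{cases}
$$

*and let $p_1=\mu-c\theta$ and $p_0=1-c-p_1$. Then, as $N\to\infty$,*

$$
\tilde S_2=c\log_2N+S(p_0,c,p_1)+o(1).
$$

For the retinal parameters $\mu=0.1$, $\nu=0.011$ considered in [3], Equation (1) places $\tilde S_2$ between about $1.27$ and $2\log_2N-1$ for large $N$. Theorem 3 gives

$$
\tilde S_2=\tfrac{10}{11}\log_2N+0.439\ldots+o(1).
$$

Theorem 3 also shows that both coefficients in (4) are optimal. Noisy copies of one fair bit have $\mu=1/2$ and $\nu=1/2-\varepsilon(1-\varepsilon)$, so $c=4\varepsilon(1-\varepsilon)$. Independent fair bits have $c=1$.

### 2.1. Limits on Improving the Upper Bound

#### 2.1.1. Two Simple Examples

Some assumption on the constraints is necessary. Take $\mu=2/N$ and $\nu=2/(N(N-1))$. The number of active units has mean 2 and variance 0. Every state therefore has exactly two active units, and each such state has probability $\nu$. Thus $\tilde S_2=\log_2\binom N2$, which is within $o(1)$ of the upper bound in (1).

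The noise rate also cannot be arbitrarily small. Take $\varepsilon=N^{-a}$ with $1/2<a<1$, and the $\varepsilon$-noisy constraints $\mu=\varepsilon$, $\nu=\varepsilon^2$. By Chebyshev's inequality, at least two units are active with probability $1-o(1)$. Each such state has probability at most $\varepsilon^2$, so $\tilde S_2\ge(2a-o(1))\log_2N$.

#### 2.1.2. The Number of States

Counting states cannot prove Theorem 2. Let $n_c=1+N(N+1)/2$. For $\varepsilon<1/2$, the $\varepsilon$-noisy matrices form an invertible affine image of the feasible polytope, which has dimension $n_c-1$. The matrices realized with fewer than $n_c$ states lie in finitely many polytopes of smaller dimension. Almost every noisy matrix therefore needs at least $n_c$ states.

### 2.2. Bounds on Minimum Entropy

#### 2.2.1. Upper Bounds on the Minimum Entropy

Let $\mathcal B(C,\gamma)$ be the set of symmetric matrices $Y$ with unit diagonal such that

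$$
(1-\gamma)C\preceq Y\preceq(1+\gamma)C.
$$

Noise enters the upper bounds through the following fact, proved in Appendix A.

**Lemma 1.** *If $C$ is $\varepsilon$-noisy and $0<\gamma\le\varepsilon^2/(8\min\{\lambda,\ln4n\})$, then every matrix in $\mathcal B(C,\gamma)$ is feasible.*

To see how it repairs an approximation, let $0<\beta<1$ and suppose a distribution $q$ has $C_q\in\mathcal B(C,\beta\gamma)$. Then

$$
C=(1-\beta)C_q+\beta Y,\qquad Y=C+\frac{1-\beta}{\beta}(C-C_q)\in\mathcal B(C,\gamma).\tag{5}
$$

Mixing $q$ with any solution for $Y$ reproduces $C$ exactly. In Appendix B we obtain $q$ by rounding an optimizer of the linear program, which proves the upper bound in Theorem 1.

We can also approximate the remainder $Y$ in turn, and continue indefinitely. This gives the next lemma, proved in Appendix C.

**Lemma 2.** *Suppose $0<\gamma\le1$ and that $C$ and all matrices in $\mathcal B(C,\gamma)$ are feasible. Then every $Y\in\mathcal B(C,\gamma/2)$ satisfies*

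$$
\tilde S_2(Y)\le\log_2N+2\log_2(1/\gamma)+O(1),
$$

*with an absolute constant.*

Lemmas 1 and 2, applied with $Y=C$, give the upper bound in Theorem 2.

#### 2.2.2. Lower Bounds on the Minimum Entropy

If $C_p=C$, then $p(x)(a\cdot x)^2\le a^TCa$ for every $a$, so $p(x)\le1/L(x)$. For pairwise independent units, this is the inequality used in [7]. Taking logarithms and averaging gives $\tilde S_2\ge\Lambda$.

To compare $\Lambda$ with (1), let $N\pi_k$ be the nonzero eigenvalues of $\bar C$, with orthonormal eigenvectors $e_k$. The $\pi_k$ sum to one. Restricting the definition of $L$ to $a_0=0$ gives

$$
L(x)\ge\bar x^T\bar C^+\bar x=\sum_k\frac{(e_k\cdot\bar x)^2}{N}\,\frac1{\pi_k}.
$$

For a state used by a solution, the weights $(e_k\cdot\bar x)^2/N$ sum to one. Their means are $\pi_k$. Two applications of Jensen's inequality give

$$
\Lambda\ \ge\ S(\pi)\ \ge\ -\log_2\sum_k\pi_k^2\ =\ \log_2\frac{N}{1+(N-1)\bar\alpha}.
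$$

This proves the first part of Theorem 1. The intermediate quantity $S(\pi)$ is the classical von Neumann entropy bound. It is not sharp in general: for the retinal parameters its leading coefficient is $4(\mu-\nu)=0.356$, compared with the true value $10/11$.

Now let $C$ be $\varepsilon$-noisy. By (2), $\pi$ is a mixture that gives weight $1-\rho^2=4\varepsilon(1-\varepsilon)$ to the uniform distribution on $N$ points. Concavity of entropy yields $S(\pi)\ge4\varepsilon(1-\varepsilon)\log_2N$. Also, $m=\langle\bar x\rangle$ satisfies $|m_i|\le1-2\varepsilon$, so

$$
L(x)=1+(\bar x-m)^T\Sigma^{-1}(\bar x-m)\ge4\varepsilon^2N/\lambda .
$$

These are the lower bounds in Theorem 2.

### 2.3. Low-Entropy Solutions for Uniform Constraints

Fix $0<\theta\le1/2$, and let $C_\theta$ be the matrix of $N$ independent units with mean $\theta$. It is $\theta$-noisy and has $\lambda=1$, so Theorem 2 already gives $\tilde S_2(C_\theta)=\log_2N+O_\theta(1)$. To identify the constant term, we use an auxiliary approximation constructed in Appendix D.

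**Lemma 3.** *For fixed $\theta\in(0,1/2]$ and $\delta>0$, and all sufficiently large $N$, some distribution $q$ on at most $(1+\delta)N$ states has $C_q\in\mathcal B(C_\theta,\delta)$.*

Put $\gamma=\theta^2/8$ and $\beta=2\delta/\gamma$, with $\delta$ small. The remainder $Y$ in (5) lies in $\mathcal B(C_\theta,\gamma/2)$. Lemmas 1 and 2 and Equation (3) give

$$
\tilde S_2(C_\theta)\le S(\beta,1-\beta)+(1-\beta)\log_2\big((1+\delta)N\big)+\beta\big(\log_2N+O_\theta(1)\big).
$$

Since $\delta$ is arbitrary, $\tilde S_2(C_\theta)\le\log_2N+o(1)$.

Now take the parameters of Theorem 3. If $\nu\le\mu/2$, then $p_1=0$ and $p_0=1-\mu^2/\nu$. Otherwise $p_1=2\nu-\mu$ and $p_0=p_1+1-2\mu$. In both cases $(p_0,c,p_1)$ is a probability vector.

As in the constructions of [3], mix the all-silent state, a minimum entropy solution for $C_\theta$, and the all-active state, with weights $p_0$, $c$ and $p_1$. The mixture has mean $p_1+c\theta=\mu$ and pairwise rate $p_1+c\theta^2=\nu$. By (3),

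$$
\tilde S_2\le c\log_2N+S(p_0,c,p_1)+o(1).\tag{6}
$$

Appendix E proves the matching lower bound.

### 2.4. Implications for Computer Science

Pairwise independent bits are a standard substitute for independent bits in randomized algorithms. They always have $\lambda=1$. By Theorem 2, for any real means in $[\varepsilon,1-\varepsilon]$, equal or not, the least joint entropy of $N$ exactly pairwise independent bits is $\log_2N+O_\varepsilon(1)$.

When the bits share a fixed mean in $(0,1)$, Theorem 3 with $\nu=\mu^2$ sharpens this to $\log_2N+o(1)$. This answers the question of Gavinsky and Pudlák [7] for Shannon entropy and every mean that does not depend on $N$.

## 3. Discussion

The upper bound of about $2\log_2N$ bits is attained, but only by statistics that are incompatible with any fixed rate of independent noise. At a fixed noise rate, the inequality $p(x)\le1/L(x)$ accounts for the minimum entropy up to $O(\log\log N)$ bits. Quadratically many states are usually still required, but most of them serve only as a correction and carry little probability.

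Several questions remain. We do not know whether the $\log\log N$ terms are necessary, or what the optimal dependence on $\varepsilon$ is. The program defining $\Lambda$ has exponentially many variables, and we give no efficient algorithm for it. We also give no rate for the error in Theorem 3, so it is not a numerical estimate for populations of a few hundred neurons.

## Appendix A. Feasibility of Small Perturbations of Noisy Constraints

We prove Lemma 1. Say that a random vector $y\in[-1,1]^N$ *represents* a symmetric unit-diagonal matrix $Y$ if $\mathbb Ey_i=Y_{0i}$ and $\mathbb Ey_iy_j=Y_{ij}$ for $1\le i<j\le N$. Such a matrix is feasible: given $y$, draw independent signs with means $y_i$.

An $\varepsilon$-noisy $C$ is represented by $y=\rho\bar x'$, where $\bar x'$ is the state before the flips. This vector satisfies $|y_i|\le1-2\varepsilon$. Let $Y\in\mathcal B(C,\gamma)$. It suffices to treat the following two values of $\gamma$.

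**The case $\gamma=\varepsilon^2/(8\ln4n)$.** Write $Y=(1-\gamma)C+\gamma X$. The matrix $X$ is positive semidefinite with unit diagonal, so $X_{ij}=v_i\cdot v_j$ for unit vectors $v_0,\dots,v_N\in\mathbb R^n$. Put $T=\sqrt{2\ln4n}$ and

$$
K=\{g\in\mathbb R^n:\ |g|^2\le n,\ \ |v_i\cdot g|\le T\text{ for all }i\}.
$$

We claim that $I$ lies in the compact convex hull of $\{gg^T:g\in K\}$. The argument is that of [11]. If the claim fails, separation gives a symmetric $B$ with $g^TBg<\operatorname{tr}B$ for all $g\in K$. Let $g$ have independent uniform signs as its coordinates in an orthonormal eigenbasis of $B$. Then $g^TBg=\operatorname{tr}B$ always. By Hoeffding's inequality, $\Pr(g\notin K)\le2ne^{-T^2/2}=1/2$, which is a contradiction.

There is thus a random $g\in K$ with $\mathbb Egg^T=I$. Multiplying by an independent sign makes it centered. Put $u_i=v_i\cdot g$, so that $\mathbb Eu=0$, $\mathbb Euu^T=X$ and $|u_i|\le T$. With $u$ independent of $y$, set

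$$
w=\sqrt{1-\gamma}\,(1,y)+\sqrt\gamma\,u .
$$

Then $\mathbb Ew_0^2=1$ and $\mathbb Ew_iw_j=Y_{ij}$ for $0\le i<j\le N$. Since $\sqrt\gamma\,T=\varepsilon/2$, for $i\ge1$ we have

$$
w_0-|w_i|\ge2\varepsilon\sqrt{1-\gamma}-\varepsilon>0 .
$$

Reweight the probability measure by the density $w_0^2$. Under the new measure, $(w_i/w_0)_{i=1}^N$ lies in $[-1,1]^N$ and represents $Y$.

**The case $\gamma=\varepsilon^2/(8\lambda)$.** We first recall Krivine's device [12]. Let $A$ be symmetric with zero diagonal and $\|A\|\le1/2$. The $k$th entrywise power of $A$ is a principal submatrix of $A^{\otimes k}$, so its norm is at most $2^{-k}$. The entrywise sine $\sin(\pi A/2)$ therefore has norm at most $\sinh(\pi/4)<1$.

Let $u$ be the vector of signs of a centered Gaussian vector with covariance $I+\sin(\pi A/2)$. Standard Gaussians with correlation $r$ have sign correlation $(2/\pi)\arcsin r$. Hence $\mathbb Eu=0$ and $\mathbb Eu_iu_j=A_{ij}$ for $i\ne j$.

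Now put $m_i=C_{0i}$ and $d_i=Y_{0i}-m_i$. Let $\Sigma_Y=\bar Y-(m+d)(m+d)^T$, where $\bar Y$ is the lower right $N\times N$ block of $Y$. The linear change of coordinates $(1,\bar x)\mapsto(1,\bar x-m)$ sends $C$ and $Y-C$ to

$$
\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}0&d^T\\ d&\Sigma_Y+dd^T-\Sigma\end{pmatrix}.
$$

The second matrix lies between $\pm\gamma$ times the first, so its norm is at most $\gamma\lambda=\varepsilon^2/8$. Thus $|d|\le\varepsilon^2/8$ and $\|\Sigma_Y-\Sigma\|\le\varepsilon^2/4$. Removing the diagonal at most doubles the norm, so the off-diagonal part of $\Sigma_Y-\Sigma$ is $\varepsilon^2A$ with $\|A\|\le1/2$.

Take the corresponding $u$ independent of $y$. The vector $y+d+\varepsilon u$ lies in $[-1,1]^N$. It has mean $m+d$, and its covariance agrees with $\Sigma_Y$ off the diagonal. It therefore represents $Y$. ∎

## Appendix B. Proof That the Linear Program Is Nearly Attained

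We prove the upper bound in Theorem 1. We use the matrix Bernstein inequality [13]: if $Z_k$ are independent centered symmetric $n\times n$ matrices with $\|Z_k\|\le R$ and $\|\sum_k\mathbb EZ_k^2\|\le V$, then

$$
\Pr\Big(\Big\|\sum_kZ_k\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{V+Rt/3}\Big).
$$

By (1), every feasible matrix has minimum entropy at most $2\log_2n$. We may therefore assume $\varepsilon\ge1/n$. Set

$$
\gamma=\frac{\varepsilon^2}{8\ln4n},\qquad\beta=\frac1{\log_2n},\qquad t=\frac{\beta\gamma}4,\qquad\eta=\frac{t^2}{6\ln2n}.
$$

Then

$$
\log_2(1/\eta)=5\log_2\log_2n+4\log_2(1/\varepsilon)+O(1)=O(\log n).\tag{7}
$$

Let $p$ attain $\Lambda$. For each $x$ in its support, put $\tau_x=\eta/L(x)$. Independently round each $p(x)$ to one of the two adjacent integer multiples of $\tau_x$, obtaining $w(x)\ge0$ with mean $p(x)$. If $f$ is the fractional part of $p(x)/\tau_x$, then

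$$
\operatorname{Var}w(x)=\tau_x^2f(1-f)\le\tau_xp(x).
$$

Put $\tilde x=C^{-1/2}x$ and $Z_x=(w(x)-p(x))\tilde x\tilde x^T$. Since $|\tilde x|^2=L(x)$, we have $\|Z_x\|\le\eta$ and

$$
\sum_x\mathbb EZ_x^2\preceq\sum_x\tau_xp(x)L(x)\tilde x\tilde x^T=\eta I .
$$

Therefore

$$
(1-t)C\preceq C_w\preceq(1+t)C\tag{8}
$$

fails with probability at most $2ne^{-t^2/(3\eta)}=1/(2n)$.

The random variable $\Phi=\sum_xw(x)\log_2(1/\tau_x)$ is nonnegative and has mean $\Lambda+\log_2(1/\eta)=O(\log n)$. Hence some outcome satisfies both (8) and $\Phi\le(1+1/n)\mathbb E\Phi$. Fix such an outcome.

By the $(0,0)$ entry of (8), the total weight $\zeta=\sum_xw(x)$ lies in $[1-t,1+t]$. The distribution $q=w/\zeta$ thus has $C_q\in\mathcal B(C,4t)=\mathcal B(C,\beta\gamma)$. Every nonzero $w(x)$ is at least $\tau_x$, so

$$
S(q)\le\log_2\zeta+\frac\Phi\zeta\le1+(1+2t)\Big(1+\frac1n\Big)\mathbb E\Phi=\Lambda+\log_2(1/\eta)+O(1).
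$$

The last step uses $t\le1/\log_2n$.

By Lemma 1, the matrix $Y$ in (5) is feasible. Equation (3) gives

$$
\tilde S_2(C)\le1+S(q)+\beta\cdot2\log_2n=S(q)+3.
$$

Together with (7), this completes the proof. ∎

## Appendix C. Exact Solutions from Repeated Sparsification

We prove Lemma 2. The theorem of Batson, Spielman and Srivastava [10] states the following. Given finitely many $v_k\in\mathbb R^n$ with $\sum_kv_kv_k^T=A$, and $d>1$, there are weights $w_k\ge0$, at most $\lceil dn\rceil$ of them nonzero, such that

$$
A\preceq\sum_kw_kv_kv_k^T\preceq\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2A .
$$

For $0<t\le1$ and $d=36/t^2$, the factor on the right is at most $1+t$. Apply the theorem to the vectors $\sqrt{p(x)}\,x$ and divide by the resulting total weight, which lies in $[1,1+t]$. We find that every feasible $A$ admits a distribution $q$ on at most $37n/t^2$ states with $C_q\in\mathcal B(A,t)$.

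Put $Y_1=Y$. Suppose inductively that $Y_j\in\mathcal B(C,(1-2^{-j})\gamma)$. Then $Y_j$ is feasible and $Y_j\preceq2C$. Choose $q_j$ as above, with $A=Y_j$ and $t=2^{-j-2}\gamma$, and put

$$
Y_{j+1}=2Y_j-C_{q_j}.
$$

This matrix has unit diagonal, and $Y_{j+1}-Y_j$ lies between $\pm2^{-j-1}\gamma C$. The induction therefore continues.

For every $J$,

$$
Y=\sum_{j=1}^J2^{-j}C_{q_j}+2^{-J}Y_{J+1}.
$$

The last term tends to zero, so $p=\sum_{j\ge1}2^{-j}q_j$ satisfies $C_p=Y$. By (3),

$$
S(p)\le2+\sum_{j\ge1}2^{-j}\log_2\frac{37n\,4^{j+2}}{\gamma^2}=\log_2N+2\log_2(1/\gamma)+O(1).\qquad∎
$$

## Appendix D. An Approximate Solution with Few States

We prove Lemma 3, which is needed only for the constant term in Theorem 3. The plan is to equalize the Fourier coefficients of a bounded function, pack their supports with a hypergraph matching, and round. It is adapted from the construction of flat sign polynomials in [14]. Blocks with disjoint Fourier supports go back to McFarland [15], and random rounding of a scaled orthogonal matrix is used for sign matrices in [16].

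We need three published facts.

1. A Hadamard matrix of order $\ell+1$ exists for every prime $\ell\equiv3\pmod4$ [17]. By the prime number theorem in progressions, $[z,(1+\delta)z]$ contains a Hadamard order for all large $z$.
2. Fix $r$. Consider $r$-uniform $D$-regular hypergraphs with $D\to\infty$, in which each pair of vertices lies in $o(D)$ edges. They have matchings that cover all but a fraction $o(1)$ of the vertices [18].
3. A matrix $Z$ with independent centered entries satisfies, for an absolute constant $K$ [19],
$$
\mathbb E\|Z\|\le K\Big[\max_i\Big(\sum_j\mathbb EZ_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EZ_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EZ_{ij}^4\Big)^{1/4}\Big].
$$

Put $\sigma^2=\theta(1-\theta)$ and let $\delta<\sigma^2/2$ be small. It suffices to prove the lemma with errors $O(\delta^{1/4})$ in place of $\delta$, where the implied constants depend only on $\theta$.

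**Step 1: Parameters.** Let $V=\mathbb F_2^d$ with $2^{-d}\le\delta$. Choose $g:V\to[0,1]$ with mean $\theta$ and with at most one point at which its value is outside $\{0,1\}$. Write

$$
g(z)=\theta+\sum_{t\in\mathcal T}b_t(-1)^{t\cdot z},\qquad\mathcal T\subseteq V\setminus\{0\},\quad b_t\ne0 .
$$

Then $|b_t|\le\theta$, and Parseval's identity gives $\sigma^2-\delta\le\sum_tb_t^2\le\sigma^2$.

Fix $R_0\ge1/\delta$ such that Fact 1 applies to all $z\ge R_0$. For large $N$, write $(1+3\delta)\sigma^2N=4^mR$ with $m$ an integer and $R\in[R_0,4R_0]$. Choose Hadamard matrices $H_t$ of orders $a_t$ with

$$
R\le a_tb_t^2\le(1+\delta)R .
$$

Put $U=\prod_{t\in\mathcal T}\mathbb Z_{a_t}$ and $a=|U|\ge1/\delta$. As $N\to\infty$, the orders $a_t$ stay bounded and $m\to\infty$.

**Step 2: Packing frequencies.** Consider the vector space

$$
W=V\oplus\bigoplus_{t'\in\mathcal T}\big(V/\{0,t'\}\big)^{a_{t'}} .
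$$

For $u\in U$, define an injective linear map $\psi_u:V\to W$ as follows. The first component of $\psi_ut$ is $t$. Its $t'$-component has the class of $t$ in position $u_{t'}$ and zeros elsewhere. For $t\in\mathcal T$, that class vanishes exactly when $t'=t$. Thus $\psi_ut$ determines $t$ and every coordinate of $u$ except $u_t$, and it does not depend on $u_t$. The set $\mathcal E=\{\psi_ut:u\in U,\ t\in\mathcal T\}$ therefore consists of $r=a\sum_ta_t^{-1}$ nonzero vectors.

Form a hypergraph on $\mathbb F_2^m\setminus\{0\}$ whose edges are the sets $\phi(\mathcal E)$, for injective linear maps $\phi:W\to\mathbb F_2^m$. The general linear group is transitive on ordered pairs of distinct vertices. Hence all degrees equal some $D$, and each pair lies in $D(r-1)/(2^m-2)$ edges. For $r\ge2$ this forces $D\to\infty$, so Fact 2 applies. For $r=1$ a perfect matching is immediate.

We obtain $k_1$ disjoint edges that miss only $k_2=o(2^m)$ vectors of $\mathbb F_2^m$, counting zero. Since $r$ is bounded, $k=k_1+k_2$ satisfies $k=(1+o(1))2^m/r$ and $k_2=o(k)$.

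**Step 3: Tables of functions.** We build $k$ tables $(F_{ij})_{i,j\in U}$ of functions $F_{ij}:\mathbb F_2^m\to[0,1]$. The *coefficient matrix* of a table at $\xi$ is the $a\times a$ matrix of coefficients of $(-1)^{\xi\cdot w}$ in $F_{ij}(w)-\theta$.

Choose $e_t\in V$ with $t\cdot e_t=1$. Let $h_{ij}$ be the sum of the $e_t$ over those $t\in\mathcal T$ with $H_t(i_t,j_t)=-1$. For each edge $\phi(\mathcal E)$ of the matching, define a table by

$$
F_{ij}(w)=g\big(h_{ij}+(\phi\psi_{i+j})^Tw\big)=\theta+\sum_{t\in\mathcal T}b_t(-1)^{t\cdot h_{ij}}(-1)^{w\cdot\phi\psi_{i+j}t}.
$$

The argument of $g$ is uniform when $w$ is uniform. So at most a fraction $\delta$ of the values of $F_{ij}$ lie outside $\{0,1\}$.

The coefficient matrix vanishes outside $\phi(\mathcal E)$. At $\xi=\phi\psi_ut$, its $(i,j)$ entry is nonzero exactly when $i+j$ agrees with $u$ outside coordinate $t$. Once the coordinates of $i$ and $j$ other than $t$ are fixed, $(-1)^{t\cdot h_{ij}}$ is a fixed sign times $H_t(i_t,j_t)$. The coefficient matrix is thus a block permutation matrix with blocks $\pm b_tH_t$. All its singular values equal $|b_t|\sqrt{a_t}$.

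Let $H$ be the tensor product of the $H_t$, with its rows multiplied by signs so that column $0$ is all ones. Its other columns then sum to zero. For each missed vector $\xi$, define a table by

$$
F_{ij}(w)=\theta+\sqrt{R/a}\;H_{ij}\,(-1)^{\xi\cdot w}.
$$

Its values lie in $[0,1]$, because $\sqrt{R/a}\le|b_t|\le\theta\le1/2$.

At every $\xi\in\mathbb F_2^m$, exactly one table now has a nonzero coefficient matrix. The squared singular values of that matrix lie in $[R,(1+\delta)R]$.

**Step 4: Assembly.** Index the tables by $\mathbb Z_k$, and define a square matrix of order $M=ka2^m$ by

$$
G_{(\ell,i,w),(\ell',j,w')}=F^{(\ell+\ell')}_{ij}(w+w').
$$

We have $M=(1+o(1))4^m/\sum_ta_t^{-1}$ and

$$
\frac{\sigma^2-\delta}{(1+\delta)R}\le\sum_ta_t^{-1}\le\frac{\sigma^2}R .
$$

Hence $(1+2\delta)N\le M\le(1+O(\delta))N$ for large $N$.

Let $J$ denote an all-ones matrix. The Walsh–Fourier transform in $w$ and $w'$ splits $G-\theta J$ into one block for each $\xi$. That block is $2^m$ times the tensor product of a $k\times k$ permutation matrix with the nonzero coefficient matrix at $\xi$. All squared singular values of $G-\theta J$ therefore lie in $[4^mR,(1+\delta)4^mR]$, and so equal $(1+O(\delta))\sigma^2M$.

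Only the table for $\xi=0$ contributes to the column sums of $G-\theta J$. These sums vanish when $j\ne0$. There are $M(1-1/a)\ge N$ such columns. Let $G'$ consist of $N$ of the corresponding columns of $G$. Then all singular values of the $M\times n$ matrix

$$
M^{-1/2}\big[\,\vec1,\ (G'-\theta J)/\sigma\,\big]\tag{9}
$$

are $1+O(\delta)$.

**Step 5: Rounding.** Round the entries of $G'$ independently to $\{0,1\}$, preserving their means. Each row and each column has at most $(\delta+k_2/k)M\le2\delta M$ entries that are not already binary. By Fact 3, some outcome $A$ has $\|A-G'\|=O(\delta^{1/4}\sqrt M)$.

With $A$ in place of $G'$, the Gram matrix of (9) is therefore within $O(\delta^{1/4})$ of $I$ in norm. Let $q$ be the distribution of a uniformly chosen row of $A$. This Gram matrix is $C_q$ written in the coordinates $(1,(\vec s-\theta\vec1)/\sigma)$, in which $C_\theta$ becomes $I$. Hence $C_q\in\mathcal B(C_\theta,O(\delta^{1/4}))$, and $q$ uses at most $M$ states. ∎

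## Appendix E. Proof of the Lower Bound for Uniform Constraints

Use the notation of Theorem 3 and put $v=\mu-\nu=c\theta(1-\theta)$. Implied constants may depend on $\mu$ and $\nu$. Let $p$ be a minimum entropy solution, and let $Z$ be the fraction of active units. Then $\mathbb EZ=\mu$ and $\mathbb EZ^2=\nu+v/N$.

Consider a state $\vec s$ with active fraction $z\in(0,1)$, and put $a=\vec s-z\vec1$. Then $a\perp\vec1$ and $a\cdot\vec s=|a|^2=Nz(1-z)$. The second moment matrix of the units is $vI+\nu J$, so $p(\vec s)|a|^4\le v|a|^2$. That is,

$$
p(\vec s)\le\frac{v}{Nz(1-z)} .
$$

Put $\tau=(\log_2N)^{-2}$, with $N$ large. Let $P_0=\Pr(Z\le\tau)$ and $P_1=\Pr(Z\ge1-\tau)$. Let $\mathcal M$ be the remaining event and $P_*$ its probability. A state in either extreme class has probability at most that of its class. Therefore

$$
S(p)\ge P_0\log_2\frac1{P_0}+P_1\log_2\frac1{P_1}+P_*\log_2N+\mathbb E\Big[1_{\mathcal M}\log_2\frac{Z(1-Z)}v\Big].\tag{10}
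$$

On $\mathcal M$, the last logarithm is $O(\log\log N)$ in absolute value.

Let $f(z)=1-(z-\theta)^2/\theta^2$. For both possible values of $\theta$,

$$
\mathbb Ef(Z)=\frac{2\mu}\theta-\frac\nu{\theta^2}+O(1/N)=c+O(1/N).
$$

We have $f(0)=0$, and $f(1)\le0$ because $\theta\le1/2$. Thus $f(Z)\le O(\tau)$ outside $\mathcal M$. Writing $\Delta=\theta^{-2}\,\mathbb E[1_{\mathcal M}(Z-\theta)^2]$, we obtain

$$
P_*\ge c+\Delta-O(\tau).\tag{11}
$$

In particular, $P_*\log_2N\ge c\log_2N-o(1)$.

Comparing (10) with the upper bound (6) gives $P_*\le c+O(\log\log N/\log N)$. With (11), this shows that $P_*\to c$ and $\Delta=O(\log\log N/\log N)$.

Fix $\omega>0$. The part of $\mathcal M$ on which $|Z-\theta|>\omega$ has probability at most $\Delta/\omega^2$. It contributes $o(1)$ to the last term of (10). Letting $N\to\infty$ and then $\omega\to0$, that term converges to

$$
c\log_2\frac{\theta(1-\theta)}v=c\log_2\frac1c .
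$$

Finally, $\mu=\mathbb EZ=P_1+c\theta+o(1)$, so $P_1\to p_1$ and $P_0\to p_0$. Substituting in (10) yields

$$
\tilde S_2\ge c\log_2N+S(p_0,c,p_1)-o(1).
$$

Together with (6), this proves Theorem 3. ∎
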